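# Thompson Sampling Is a Nearly Optimal Experiment under Exogenous Nonstationary Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experiments that select one of $k$ treatment arms while exogenous factors, such as the day of the week, change how the arms perform. Qin and Russo showed that deconfounded Thompson sampling (DTS) enjoys a guarantee comparable to that of a randomized trial. We compare DTS with the best possible experiment. Under a Gaussian prior with shared and i.i.d. arm-specific effects, for every context sequence and every delay, DTS finds the best arm almost as reliably as the Bayes-optimal adaptive design run on a $k^{-o(1)}$ share of the users. A similar comparison holds for its regret in every period. Nonadaptive trials can lose a factor of nearly $k$. The proof characterizes what adaptive designs can achieve through a scalar recursion. For arbitrary independent priors, we show that DTS matches every elimination design run on a share of order $1/\log k$. Finally, we extend the robustness guarantee to non-Gaussian models and to policy learning, the two extensions Qin and Russo left open.

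## 1 Introduction

Adaptive experiments are meant to be more efficient than randomized controlled trials (RCTs), because they concentrate measurements on promising arms. The usual objection is that they can be misled when rewards change over time. Qin and Russo (2022) answered this objection with deconfounded Thompson sampling (DTS), which plays each arm with the posterior probability that it is best for the target population. They bounded its regret for arbitrary context sequences and delays.

As they point out, uniform randomization attains roughly the same bound on the final decision. Their theorem therefore leaves open how much of the benefit of adaptivity survives.

Consider a retailer testing many page designs from Monday to Sunday. In a stationary experiment, an arm neglected today can be measured tomorrow. Here, an arm neglected on Monday will never be observed with Monday's customers. The best allocation on Monday depends on what the rest of the week will reveal, and finding it requires solving a high-dimensional dynamic program. DTS does no such planning and does not even look at the current context. We show that it nevertheless comes close to the solution of that program.

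### 1.1 An overview of the paper

#### 1.1.1 A comparison with the optimal experiment

Our benchmark is an experimenter who knows the whole context sequence in advance and cares only about the final decision. The benchmark may enroll each user with probability at most $u$, which we call its *traffic*. The larger the $u$ that DTS can match, the more efficient DTS is. The scale to improve on is $u\approx 1/k$, the rate at which an RCT measures every arm.

**Theorem (Informal version of the main result).** *Suppose each arm's parameter is the sum of a shared Gaussian effect and an i.i.d. Gaussian effect, and the signal-to-noise ratio of one observation is bounded. Fix $\delta>0$. There is a $u=k^{-o(1)}$ such that, for every dimension, context sequence, horizon and delay,*
$$
\text{error probability after DTS}\;\le\;\text{smallest error probability of any design with traffic }u\;+\;\delta .
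$$

The proof shows that both sides are governed by one recursion. When a fraction $v$ of the prior variance is unresolved, about $k^{v}$ arms remain plausible, so the best arm can receive about a $k^{-v}$ share of the traffic. That share determines the next value of $v$. No design does much better than this recursion, and DTS does not do much worse.

#### 1.1.2 Arbitrary priors

Two further results need no Gaussian assumption.

Theorem 2 allows any independent priors and any dependence over time. It shows that the data gathered by DTS can be used to simulate another design, at a cost of twice that design's *peak load*. For every elimination design the load is at most $u(1+\log k)$.

Theorem 3 allows any dependence across arms and any finite class of personalized policies. It gives a regret bound of the same form as Qin and Russo's, assuming only bounded mean rewards and finite noise variance.

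### 1.2 Connections to the literature

**Selecting an arm despite nonstationarity.** Abbasi-Yadkori et al. (2018) and Maynard-Zhang et al. (2026) study worst-case error for adversarial reward sequences. Fiez et al. (2024) and Zierahn et al. (2026) design procedures that tolerate time variation when the best arm, or the set of gaps, is stable. Che et al. (2024) plan Bayesian experiments by numerical optimization. We know of no earlier guarantee comparing Thompson sampling with the Bayes-optimal design on each context sequence.

**Efficiency of Thompson sampling.** In stationary problems, top-two variants have asymptotic optimality guarantees (Russo, 2020; Qin and Russo, 2024). The closest finite-horizon result is due to Sellke and Valiant (2026). Proving a conjecture of Guha and Munagala (2014), they show that Thompson sampling makes at most twice as many mistakes as any policy, provided arms are independent and evolve only when played. In our setting a missed observation is lost, and Example 2 shows that no purely multiplicative comparison holds for general priors. We therefore give the benchmark fewer resources, as in Sleator and Tarjan (1985). Our proof of Theorem 2 shares with Sellke and Valiant's the device of replacing arms by independent posterior copies.

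**General priors and policy learning.** Information-theoretic arguments bound cumulative regret for general priors and policy classes (Russo and Van Roy, 2016; Qin and Russo, 2022, Appendix D; Zhang et al., 2025). Under nonstationarity these bounds do not control the population value of the deployed policy. Zhan et al. (2021) study policy learning from adaptive data under a lower bound on the propensities. Theorem 3 needs no such bound.

**Borrowed tools.** We use Qin and Russo's inverse propensity identity and their idea of an auxiliary model with fractional observations. We also use the observation that a posterior draw inherits confidence statements about the optimum (Russo and Van Roy, 2014), the representation of posterior means by Gaussian increments (e.g., Frazier et al., 2008), and Catoni's (2012) truncation function.

## 2 Formal problem formulation

**Mathematical notation.** We write $[k]=\{1,\dots,k\}$ and $a_{1:n}=(a_1,\dots,a_n)$. Throughout, $k\ge2$ and $\kappa=\sqrt{2\log k}$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

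**The model.** Fix a context sequence $x_{1:T}$ and a delay $L\ge1$. Arm $i$ has a population value $V_i$ and potential rewards $R_{1,i},\dots,R_{T,i}$. These random variables form the *environment*, whose law is known. The best arm is $I^*=\arg\max_iV_i$, with ties broken by index.

In period $t$ the experimenter knows $H_t=(I_{1:(t-1)},R_{1:(t-L)})$, where $R_s=R_{s,I_s}$. DTS uses fresh randomness to choose $I_t=i$ with probability
$$
p_{t,i}=\mathbb P(I^*=i\mid H_t).
$$

Let $\mathcal D_n=(I_{1:n},R_{1:n})$ be the data on the first $n$ users. Given $\mathcal D_n$, let $\hat I_n$ be a posterior mode of $I^*$ and let $\tilde I_n$ be a posterior draw. Then $(\mathcal D_n,\tilde I_n)$ and $(\mathcal D_n,I^*)$ have the same law. Since $1-\sum_ip_i^2\le2(1-\max_ip_i)$ for any probability vector,
$$
\mathbb P(\tilde I_n\ne I^*)\le2\,\mathbb P(\hat I_n\ne I^*).\tag{1}
$$

**Competing designs.** A *design* for $n$ users assigns user $s$ to $J_s\in[k]\cup\{0\}$, where $0$ means that the user is not enrolled. It chooses arm $i$ with probability $q_{s,i}$. This probability may depend on the whole context sequence, a private seed, past assignments, and the outcomes of enrolled users through period $s-L$. Once all $n$ outcomes are in, the design selects an arm $J$.

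The design has *traffic* $u$ if $\sum_iq_{s,i}\le u$ for all $s$. Taking infima over such designs, define
$$
\mathrm{Err}^*_n(u)=\inf\mathbb P(J\ne I^*),\qquad \mathrm{Reg}^*_n(u)=\inf\mathbb E[V_{I^*}-V_J].
$$

**Remark 1 (Within-experiment and post-experiment regret).** The arm played in period $t>L$ is a posterior draw given $\mathcal D_{t-L}$. The arm with the highest final posterior mean has no more expected regret than $\tilde I_T$. Bounds for $\tilde I_n$ therefore cover both regret measures of Qin and Russo.

**Remark 2 (Random contexts).** If contexts are independent of the parameters and noise, as in their model, then future contexts do not affect the posterior. Our results hold conditionally on the realized sequence, which DTS need not know in advance.

## 3 Main result

This section uses the linear model of Qin and Russo, with a prior that treats the arms symmetrically.

**Assumption 1.** We have $V_i=\langle\theta^{(i)},x_{\rm pop}\rangle$ with $x_{\rm pop}\neq0$, and $R_{t,i}=\langle\theta^{(i)},x_t\rangle+W_{t,i}$ with independent $N(0,\sigma^2)$ noise. Moreover $\theta^{(i)}=\theta^{\rm shared}+\theta^{\rm own}_i$, where these $k+1$ vectors are independent and Gaussian, and the $\theta^{\rm own}_i$ are identically distributed with covariance $\Sigma\succ0$.

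Both covariance matrices are otherwise arbitrary. The assumption covers day-of-week effects with arm-by-day interactions, as well as unobserved time trends common to all arms. Set
$$
\sigma_{\rm pop}^2=x_{\rm pop}^\top\Sigma\,x_{\rm pop},\qquad \rho=\max_t\,\mathrm{Var}\big(\langle\theta^{(1)},x_t\rangle\big)/\sigma^2 .
$$

### 3.1 Warmup: the value of adaptivity in a two-day experiment

**Example 1.** Fix $\gamma\in(0,1/2)$. Take $\Sigma=\mathrm{diag}(1-\gamma,\gamma)$, $x_{\rm pop}=(1/2,1/2)$, $\sigma=L=1$ and no shared effect. On Monday, $k^2$ users arrive with context $(1,0)$. On Tuesday, $m$ users arrive with context $(0,1)$. As $k\to\infty$:

- if $m=o(k)$, every nonadaptive design has error probability tending to one;
- if $m=\lceil k^{2\gamma}\rceil$, the error probability after DTS tends to zero.

Monday narrows the field to about $k^\gamma$ arms, and DTS spends Tuesday on them. For small $\gamma$, an RCT needs nearly $k$ times as many Tuesday users. The regret bound of Qin and Russo is at least of order $k^{1/2-\gamma}$ here, so it does not detect the difference. Appendix A.5 verifies the example.

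### 3.2 General result

For $\delta\in(0,1/2]$, define
$$
\Lambda=\delta^{-C}\exp\Big(C\sqrt{\log k\cdot\log(\kappa^2/\delta)}\Big).\tag{2}
$$
This is $k^{o(1)}$ when $\delta$ is fixed, and more generally when $\delta=k^{-o(1)}$.

**Theorem 1 (Comparison with the optimal experiment).** *Let Assumption 1 hold and set $u=1/((1+\rho)\Lambda)$, with $C$ a sufficiently large absolute constant. For every context sequence, every delay and every $n\le T$, DTS satisfies*
$$
\mathbb P(\hat I_n\ne I^*)\le\mathrm{Err}^*_n(u)+\delta,\qquad
\mathbb P(\tilde I_n\ne I^*)\le2\,\mathrm{Err}^*_n(u)+\delta,\tag{3}
$$
$$
\mathbb E[V_{I^*}-V_{\tilde I_n}]\le C\log(k/\delta)\,\mathrm{Reg}^*_n(u)+\delta\,\sigma_{\rm pop}.\tag{4}
$$

### 3.3 The precision attainable by adaptive designs

For measurement intensities $a_1,\dots,a_s\ge0$, let
$$
F(a_{1:s})=\sigma_{\rm pop}^{-2}\;x_{\rm pop}^\top\Big(\Sigma^{-1}+\sigma^{-2}\sum_{j\le s}a_jx_jx_j^\top\Big)^{-1}x_{\rm pop}\in(0,1].
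$$
This is the fraction of an arm's own variance that would remain unresolved if the shared effect were known. Given $c>0$, set $v_s=1$ for $s\le0$ and define
$$
a_s=c\,k^{-v_{s-L}},\qquad v_s=F(a_{1:s}).\tag{5}
$$
The sequence $v_s=v_s(c)$ is deterministic and nonincreasing in $s$.

To convert variance into an error probability, let $B_1,\dots,B_k$ be independent standard Brownian motions, and put
$$
e_k(v)=\mathbb P\big(\arg\max_iB_i(1-v)\ne\arg\max_iB_i(1)\big),\qquad e_k(1)=1-1/k .
$$

The next two propositions hold under Assumption 1, for a factor $\Lambda_0$ of the form (2).

**Proposition 1 (Limit on every design).** *If $c\ge\Lambda_0u$, then $\mathrm{Err}^*_n(u)\ge e_k(v_n(c))-\delta$. This holds even if the design is told $\theta^{\rm shared}$.*

**Proposition 2 (Performance of DTS).** *If $c\le1/((1+\rho)\Lambda_0)$, then*
$$
\mathbb P(\hat I_n\ne I^*)\le e_k(v_n(c))+\delta,\qquad
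\mathbb P\Big(V_{I^*}-V_{\tilde I_n}>C\sigma_{\rm pop}\sqrt{v_n(c)\log(k/\delta)}\Big)\le2\delta .
$$

### 3.4 Discussion of the main result

**Limited value of planning.** The optimal design knows which contexts are coming and can plan around them. That advantage is worth at most a subpolynomial factor in traffic, for fixed $\delta$ and $\rho$.

**Limited cost of exploiting.** The benchmark may be a different pure-exploration design for each $n$. One run of DTS competes with all of them, and so do the arms it actually plays.

**No price for dimension or duration.** The factor $\Lambda$ does not involve the context dimension, $T$ or $L$, even logarithmically.

**Scope.** The theorem concerns many arms and moderate error levels. For small $k$ or very small $\delta$, the factor $\Lambda$ exceeds $k$. The explicit bounds of Section 4 are then more useful.

### 3.5 Analysis

**No design can measure the best arm much faster than (5).** A design can favor the best arm only insofar as it recognizes it. While a fraction $v$ of that arm's variance is unresolved, a Gaussian tail bound limits its expected allocation to about $uk^{-v}$. Convexity of $F$ turns this bound on expected allocations into a high-probability bound on the resolved variance. A resampling argument then shows that extra measurements of the other arms are of little help.

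**DTS rarely neglects the best arm.** By *auxiliary randomness* we mean random variables independent of the environment and of the run of DTS.

**Lemma 1.** *Under any prior, let $q_{s,i}\ge0$ be functions of $H_s$ and auxiliary randomness. Let $\tau_i$ be the first period $s\le n$ with $p_{s,i}<q_{s,i}$, or $\infty$ if there is none. Then*
$$
\mathbb P(\tau_{I^*}\le n)=\sum_{i,s}\mathbb E\big[p_{s,i}\mathbf 1\{\tau_i=s\}\big]\le\sum_i\mathbb E\Big[\max_{s\le n}q_{s,i}\Big].
$$

*Proof.* The event $\{\tau_i=s\}$ is determined by $H_s$ and the auxiliary randomness. Given these, $I^*=i$ has probability $p_{s,i}$, which is less than $q_{s,i}$ on that event. ∎

**Completing the proof.** We extract from the data of DTS a screening procedure that measures about $k^{v}$ arms, each at a rate of about $k^{-v}$. If DTS plays one of these arms too rarely, the procedure drops it. Lemma 1 shows that the best arm is unlikely to be dropped this way. The posterior mode is at least as accurate as the procedure's selection. Appendix A gives the details.

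## 4 Arbitrary priors

### 4.1 Simulating other designs

Define the *peak load* of a design $\mathcal A$ by
$$
\mathrm{Load}(\mathcal A)=\sum_i\mathbb E\Big[\max_{s\le n}q_{s,i}\Big].
$$

**Theorem 2 (Comparison for independent arms).** *Suppose the vectors $(V_i,R_{1,i},\dots,R_{T,i})$ are independent across $i$, with arbitrary laws. For every delay and every design $\mathcal A$ for $n$ users,*
$$
\mathbb P(\hat I_n\ne I^*)\le\mathbb P_{\mathcal A}(J\ne I^*)+2\,\mathrm{Load}(\mathcal A).
$$
*If $\mathcal A$ instead reports a shortlist $U\subseteq[k]$, then for every $\varepsilon\ge0$,*
$$
\mathbb P(V_{I^*}-V_{\tilde I_n}>\varepsilon)\le\mathbb P_{\mathcal A}(I^*\notin U)+\mathbb P_{\mathcal A}(\exists j\in U:V_{I^*}-V_j>\varepsilon)+3\,\mathrm{Load}(\mathcal A).
$$

For designs with traffic $u$, the load is bounded as follows.

| Design | Load at most |
|---|---|
| RCT with any fixed allocation | $u$ |
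| Adaptive allocation held constant within each of $m$ batches | $mu$ |
| Equal allocation over an adaptively shrinking set | $(1+\log k)u$ |
| Any design | $ku$ |

For the third row, note that the $j$th last arm to be eliminated is never sampled at a rate above $u/j$. This row includes randomized versions of successive rejects (Audibert et al., 2010) and sequential halving (Karnin et al., 2013), with any elimination rule.

The dependence on the load cannot be improved beyond a constant.

**Example 2.** Fix $\lambda\in(0,1]$ and put $q=\lambda/(k-1)$. Let $V_k=1/2$ and let the other values be independent Bernoulli$(q/4)$ variables. Give each arm $i<k$ its own window of $m$ periods. In that window, its rewards are evaluations at distinct nonzero points of a uniformly random polynomial over a large prime field, with degree at most $\lfloor qm/2\rfloor$ and constant term $V_i$. All other rewards are zero. Up to $\lfloor qm/2\rfloor$ evaluations reveal nothing about $V_i$, and any more determine it (Shamir, 1979).

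The design that samples arm $i$ at rate $q$ in its window has load $\lambda$, and its error tends to zero as $m\to\infty$. DTS samples that arm at rate at most $q/4$ until the threshold is crossed. With probability tending to one it learns nothing about the values, so its error tends to $1-(1-q/4)^{k-1}>\lambda/5$.

This design has traffic only $\lambda/(k-1)$. Some restriction on the prior is therefore necessary in Theorem 1.

### 4.2 Non-Gaussian models and policy learning

Now let $\theta$ have any prior, and let $R_{s,i}=r_\theta(i,x_s)+W_{s,i}$ with $|r_\theta(i,x_s)|\le M$. Given $\theta$, the noise is independent across periods, with mean zero and variance at most $\sigma^2$.

Let $\Pi$ be a finite class of maps from contexts to arms. Policy $\pi$ has an integrable population value $r_\theta(\pi)$, and $\pi^*$ maximizes it. Generalized DTS draws $\pi_s$ from the posterior of $\pi^*$ and plays $\pi_s(x_s)$. Let $\tilde\pi_n$ be a posterior draw given $\mathcal D_n$, and let $\mathbb H$ denote entropy.

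**Theorem 3 (Regret for any prior and policy class).** *Choose any deterministic weights $w_{s,i}$. Define $b(\pi)$ by subtracting from*
$$
r_\theta(\pi)-\sum_{s\le n}w_{s,\pi(x_s)}\,r_\theta(\pi(x_s),x_s)
$$
*its prior mean. For every delay,*
$$
\mathbb E[r_\theta(\pi^*)-r_\theta(\tilde\pi_n)]\le\mathbb E\Big[\max_\pi b(\pi)-\min_\pi b(\pi)\Big]+\sqrt{8(M^2+\sigma^2)\,\mathbb H(\pi^*)\sum_{s\le n,\,i}w_{s,i}^2}.
$$

The algorithm does not use the weights, so we may choose them to minimize the bound.

**Corollary 1 (Attainable precision without Gaussianity).** *Suppose $r_\theta(i,x)=\langle\theta^{(i)},x\rangle$ and $V_i=\langle\theta^{(i)},x_{\rm pop}\rangle$, with finite $\Sigma_i=\mathrm{Cov}(\theta^{(i)})\succ0$. Let*
$$
\frac1{\mathrm{Precision}(x_{1:n})}=\max_i\;x_{\rm pop}^\top\Big(\Sigma_i^{-1}+\sigma^{-2}\sum_{s\le n}x_sx_s^\top\Big)^{-1}x_{\rm pop}.
$$
*Then DTS satisfies*
$$
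\mathbb E[V_{I^*}-V_{\tilde I_n}]\le\sqrt{\frac{k\,\big(2+8(1+M^2/\sigma^2)\log k\big)}{\mathrm{Precision}(x_{1:n})}}.
$$

The formula for precision is the one in Qin and Russo's Theorem 1. This proves the extension conjectured in their Section 7.2, for bounded mean rewards and noise of finite variance.

**Corollary 2 (Policy learning).** *Suppose $r_\theta(\pi)$ is the mean of $r_\theta(\pi(x),x)$ under a population that puts mass $w_s$ on $x_s$, for $s\le n$. With $n_{\rm eff}=1/\sum_sw_s^2$,*
$$
\mathbb E[r_\theta(\pi^*)-r_\theta(\tilde\pi_n)]\le\sqrt{8(M^2+\sigma^2)\,k\,\mathbb H(\pi^*)/n_{\rm eff}}.
$$

If context $x$ has population share $f_x$ and has appeared $n_x\geq 1$ times, one can take $1/n_{\rm eff}=\sum_xf_x^2/n_x$, whatever the order of arrival. For a population that is not a reweighting of the observed contexts, the first term in Theorem 3 accounts for the mismatch.

## 5 Conclusion

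### 5.1 Closing thoughts

Nonstationarity can make adaptivity far more valuable, because scarce contexts must be spent on the right arms. In the symmetric Gaussian model, DTS captures this value up to a subpolynomial factor in traffic. Its robustness holds well beyond that model.

### 5.2 Extensions

**A smaller traffic factor.** We do not know whether $\Lambda$ can be made polylogarithmic in $k$, or whether the logarithm in (4) is necessary.

**Misspecified priors.** All of our guarantees average over the prior used by DTS. They do not give comparable bounds for each fixed parameter.

## A Proof of Theorem 1

### A.1 Preliminaries

**Normalization.** Subtract prior means, and measure rewards in units of $\sigma$ and values in units of $\sigma_{\rm pop}$. Drop the shared term from the values, since it affects neither $I^*$ nor regret. The model becomes
$$
V_i=\langle h,\beta_i\rangle,\qquad R_{s,i}=g_s+\langle\phi_s,\beta_i\rangle+W_{s,i}.
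$$
Here the $\beta_i$ are independent $N(0,I)$ vectors, the noise is $N(0,1)$, and $(g_s)$ is an independent centered Gaussian sequence. Also $\|h\|=1$ and $\mathrm{Var}(g_s)+\|\phi_s\|^2\le\rho$. In this notation,
$$
F(a_{1:s})=h^\top\Big(I+\sum_{j\le s}a_j\phi_j\phi_j^\top\Big)^{-1}h=\sup_y\Big\{2\langle h,y\rangle-\|y\|^2-\sum_{j\le s}a_j\langle\phi_j,y\rangle^2\Big\}.
$$
Hence $F$ is convex and nonincreasing in each coordinate.

**Stages.** Let $N=\lceil\log k\rceil$. Partition $[n]$ into *stages* according to the value of $\lfloor Nv_s\rfloor$. There are at most $N+1$ stages, and each is an interval. Within a stage, $v_s$ varies by at most $1/N$, so $k^{v_s}$ varies by a factor of at most $e$.

**Lemma 2.** *Let $V_i=B_i(1)$, and let $\mathrm{Gap}$ be the difference between the two largest values.*

*(a) For $\eta\le1/2$ and $D=C\sqrt{\log(1/\eta)}$, the event $\mathcal R=\{\sup_{f\in[0,1]}|B_{I^*}(f)-\kappa f|\le D\}$ has probability at least $1-\eta$.*

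*(b) For $x\ge0$, we have $c_0\min(\kappa x,1)\le\mathbb P(\mathrm{Gap}\le x)\le C\kappa x$.*

*(c) No randomized guess of $I^*$ based on $(B_i(1-v))_i$ has error below $e_k(v)$. Moreover $e_k(v)\ge c_0\min(\kappa\sqrt v,1)$.*

*Proof.* (a) The Brownian bridges $B_i(f)-fV_i$ are independent of the values. The bridge of arm $I^*$ therefore exceeds $x$ in supremum norm with probability at most $2e^{-2x^2}$. The maximum $V_{I^*}$ has mean within $C$ of $\kappa$. By Gaussian concentration, it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

(b) Given that the second largest value is $y$, the largest is a standard normal conditioned to exceed $y$. The normal hazard rate at $z$ lies between $z$ and $1+z^+$. For $x\le1$, the conditional probability that $\mathrm{Gap}\le x$ is thus at most $x(2+y^+)$, whose mean is at most $C\kappa x$. The upper bound is trivial for $x>1$.

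The second largest value exceeds $\kappa/4$ with probability at least $c_0$, since this probability is positive for each $k$ and tends to one. On that event the conditional probability is at least $1-e^{-\kappa x/4}$.

(c) The remaining increments are i.i.d., so the current leader is the arm most likely to finish first. If the two leaders are within $\sqrt v$ of each other, the second overtakes the first with probability at least $\mathbb P(N(0,2)>1)$. Their distance has the law of $\sqrt{1-v}\,\mathrm{Gap}$, so (b) applies. ∎

### A.2 Proof of Proposition 1

Fix a design with traffic $u$ and reveal the shared effect to it. It can subtract $g_s$ from its observations, so we treat the shared effect as part of its seed. Let
$$
\sigma^2_{s,i}=F\big(\mathbf 1\{J_1=i\},\dots,\mathbf 1\{J_s=i\}\big)
$$
be the posterior variance of $V_i$ given the outcomes through period $s$. Let $m_{s,i}$ be the posterior mean. For $s\le0$ these equal $1$ and $0$.

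Put $\eta=\delta/(2(N+2))$ and take $D$ from Lemma 2(a). For a suitable constant in $\Lambda_0$, the hypothesis gives
$$
c\ge u\,e^{1+2\kappa D}/\eta .\tag{6}
$$

**Step 1: a Brownian construction.** When an outcome of arm $i$ arrives, its standardized prediction error $\epsilon$ is standard normal and independent of the past. The posterior variance of $V_i$ falls from some $z$ to some $z'\le z$, both known beforehand. The posterior mean moves by $\pm\sqrt{z-z'}\,\epsilon$, with a sign that is also known beforehand.

We may therefore generate the experiment by choosing $\epsilon$ so that this move equals $B_i(1-z')-B_i(1-z)$. If $z=z'$, we use a fresh normal variable. Finally set $V_i=B_i(1)$. By independence of Brownian increments, the history and the values have the correct joint law, and
$$
m_{s,i}=B_i(1-\sigma_{s,i}^2).
$$

**Step 2: the expected allocation to the best arm.** Define
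$$
\zeta_s=\mathbf 1\{J_s=I^*\}\,\mathbf 1_{\mathcal R}\,\mathbf 1\{\sigma^2_{s-L,I^*}\ge v_{s-L}-1/N\}.
$$
Let $A_{s,i}$ be the event that $z=\sigma^2_{s-L,i}$ satisfies both $z\ge v_{s-L}-1/N$ and $m_{s-L,i}\le\kappa(1-z)+D$. It is determined by the design's history in period $s$. If $\zeta_s=1$ and $I^*=i$, then $J_s=i$, the event $A_{s,i}$ holds, and $V_i\ge\kappa-D$.

On $A_{s,i}$, a Chernoff bound with parameter $\kappa$ gives
$$
\mathbb P(V_i\ge\kappa-D\mid\text{history})\le e^{\kappa m_{s-L,i}+\kappa^2z/2-\kappa^2+\kappa D}\le k^{-z}e^{2\kappa D}\le k^{-v_{s-L}}e^{1+2\kappa D}.
$$
Given the history, $J_s$ is independent of the values, and $\sum_iq_{s,i}\le u$. Summing over $i$ and using (5) and (6),
$$
\mathbb E[\zeta_s]\le u\,k^{-v_{s-L}}e^{1+2\kappa D}\le\eta\,a_s .\tag{7}
$$

**Step 3: from allocations to variances.** For $m\le n$, let $\mathcal E_m=\{F(\zeta_{1:m})<v_m\}$. If $\mathbb P(\mathcal E_m)>\eta$, then (7) gives $\mathbb E[\zeta_s\mid\mathcal E_m]\le a_s$ for every $s$. Monotonicity and Jensen's inequality would yield the contradiction
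$$
v_m=F(a_{1:m})\le F\big(\mathbb E[\zeta_{1:m}\mid\mathcal E_m]\big)\le\mathbb E[F(\zeta_{1:m})\mid\mathcal E_m]<v_m .
$$
Thus $\mathbb P(\mathcal E_m)\le\eta$.

Suppose that $\mathcal R$ holds and that $\mathcal E_m$ fails at the last period $m$ of every stage. For each $s$, taking $m$ to be the last period of its stage,
$$
F(\zeta_{1:s})\ge F(\zeta_{1:m})\ge v_m\ge v_s-1/N .
$$
It follows by induction that $\zeta_s=\mathbf 1\{J_s=I^*\}$ for all $s$. Indeed, if this holds before $s$, then $\sigma^2_{s-L,I^*}=F(\zeta_{1:(s-L)})$, so the last indicator in $\zeta_s$ equals one. For $s\le L$ that indicator equals one automatically.

Since $n$ ends a stage, we obtain $\sigma_{n,I^*}^2\ge v_n$. Writing $O=\{i:\sigma^2_{n,i}<v_n\}$, we have shown that
$$
\mathbb P(I^*\in O)\le(N+2)\eta=\delta/2.\tag{8}
$$

**Step 4: extra measurements of other arms.** Let $f=1-v_n$. The construction reads $B_i$ beyond time $f$ during the experiment exactly when $i\in O$. Take fresh independent $Y_i\sim N(0,v_n)$ and set
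$$
V_i'=B_i(f)+Y_i\quad(i\in O),\qquad V_i'=V_i\quad(i\notin O).
$$

For a fixed set $K$ and arm $j$, the event $\{O=K,J=j\}$ does not involve the increments after $f$ of arms outside $K$. Hence, given $J$ and $(B_i(f))_i$, the variables $V'_i-B_i(f)$ are independent $N(0,v_n)$. By Lemma 2(c),
$$
\mathbb P(J\ne\arg\max_iV'_i)\ge e_k(v_n).
$$

If $\arg\max_iV_i'\ne I^*$, then either $I^*\in O$, or some $i\in O$ has $V'_i>\max_{j\ne i}V_j$. The decision to read $B_i$ beyond $f$ is made before any of its increments after $f$ are read. So $\{i\in O\}$ does not involve those increments, and
$$
\mathbb P\big(i\in O,\;V_i'>\max_{j\ne i}V_j\big)=\mathbb P\big(i\in O,\;V_i>\max_{j\ne i}V_j\big).
$$
The right side sums over $i$ to $\mathbb P(I^*\in O)$. By (8), the two maximizers differ with probability at most $\delta$. Therefore $\mathbb P(J\ne I^*)\ge e_k(v_n)-\delta$. ∎

### A.3 Proof of Proposition 2

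Put $\eta=\delta/(C\log k)$ with $C$ large, and take $D$ from Lemma 2(a). Define
$$
\Gamma=\frac{2(1+\rho)\log(2k/\eta)}{\eta^3},\qquad K_m=\frac{k^{v_m}e^{\kappa(D+1)}}{\eta}.
$$
For a suitable constant in $\Lambda_0$, the hypothesis gives
$$
\Gamma c\le\eta^2e^{-1-\kappa(D+1)}.\tag{9}
$$
In particular $\Gamma a_s\le1$. Call the first period of each stage, together with $n$, a *checkpoint*. There are at most $N+2$ checkpoints.

**Step 1: ideal scores.** For $s\le m\le n$, let
$$
y_m=\Big(I+\sum_{j\le m}a_j\phi_j\phi_j^\top\Big)^{-1}h,\qquad w_{m,s}=\langle\phi_s,y_m\rangle,\qquad b_m=\sum_{s\le m}a_sw_{m,s}^2 .
$$
Using auxiliary independent standard normals $\xi_{s,i}$, define
$$
S_{m,i}=\sum_{s\le m}w_{m,s}\big(a_s\langle\phi_s,\beta_i\rangle+\sqrt{a_s}\,\xi_{s,i}\big).
$$
This is the posterior mean of $V_i$ given the observations $\langle\phi_s,\beta_i\rangle+\xi_{s,i}/\sqrt{a_s}$ for $s\le m$. It is a Gaussian martingale in $m$ with variance $1-v_m$. Consequently $((S_{m,i})_m,V_i)_i$ has the law of $((B_i(1-v_m))_m,B_i(1))_i$.

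Since $v_m=\|y_m\|^2+b_m$ and $\mathrm{Var}(S_{m,i})\ge b_m$,
$$
b_m\le\min(v_m,1-v_m).\tag{10}
$$

**Step 2: a screening procedure.** The procedure uses only $\mathcal D_n$ and auxiliary randomness, and it does not affect DTS. All arms start *live*. In period $s$ it does the following.

1. If $s-L$ is a checkpoint, perform the cut for that checkpoint, defined below.
2. Remove each live arm with $p_{s,i}<\Gamma a_s$.
3. For each live arm, set $Z_{s,i}=1$ if $I_s=i$ and an auxiliary coin of bias $\Gamma a_s/p_{s,i}$ lands heads. Otherwise set $Z_{s,i}=0$. For each removed arm, draw $Z_{s,i}$ as a fresh Bernoulli$(\Gamma a_s)$ variable.

Given the environment, the $\xi$'s and the past, $Z_{s,i}=1$ has probability $\Gamma a_s$. For each fixed $i$, the sequence $(Z_{s,i})_s$ therefore consists of independent Bernoulli variables and is independent of $(\beta,g,W,\xi)$. We do not need independence across arms.

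Define the scores
$$
\hat S_{m,i}=\sum_{s\le m}w_{m,s}\big(Z_{s,i}R_{s,i}/\Gamma+\sqrt{a_s}\,\xi_{s,i}\big).
$$
If arm $i$ is live through period $m$, its score can be computed from $\mathcal D_m$ and auxiliary randomness. Put $G_m=\sum_{s\le m}a_sw_{m,s}g_s$, which is the same for all arms. Then $\hat S_{m,i}=S_{m,i}+G_m+E_{m,i}$, where
$$
E_{m,i}=\sum_{s\le m}w_{m,s}\Big[\Big(\frac{Z_{s,i}}\Gamma-a_s\Big)\big(g_s+\langle\phi_s,\beta_i\rangle\big)+\frac{Z_{s,i}W_{s,i}}\Gamma\Big].
$$
Given $(Z_{s,i})_{s\le m}$, this error is centered Gaussian. Its conditional variance $\omega_{m,i}$ is a known function of those indicators. All cross terms vanish in $\mathbb E[E_{m,i}^2]$, so
$$
\mathbb E[\omega_{m,i}]\le(1+\rho)b_m/\Gamma .
$$

Call arm $i$ *balanced* at $m$ if $\omega_{m,i}\le\eta^2b_m/(2\log(2k/\eta))$. By Markov's inequality this fails with probability at most $\eta$. If $b_m=0$, it never fails.

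The *cut* at checkpoint $m$ removes all live arms that are not balanced at $m$. Among the rest, it keeps at most $\lfloor K_m\rfloor$ arms, choosing those with the highest $\hat S_{m,i}$. Cuts with $m+L>n$ are performed in order once all outcomes have arrived.

**Step 3: a good event.** We exclude six kinds of failure.

(i) *$S_{m,I^*}<\kappa(1-v_m)-D$ for some $m$.* By Lemma 2(a), this has probability at most $\eta$.

(ii) *$I^*$ is not balanced at some checkpoint.* Each arm's indicators are independent of $I^*$, so this has probability at most $(N+2)\eta$.

(iii) *At some checkpoint, a balanced arm has $|E_{m,i}|>\eta\sqrt{b_m}$.* The Gaussian tail bound gives $\eta/k$ per arm and checkpoint, for a total of at most $(N+2)\eta$.

(iv) *At some checkpoint, more than $K_m$ arms have $S_{m,i}\ge\kappa(1-v_m)-D-1$.* A Chernoff bound with parameter $\kappa$ shows that the expected number of such arms is at most $k^{v_m}e^{\kappa(D+1)}$. Markov's inequality gives a total of at most $(N+2)\eta$.

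(v) *$I^*$ is removed by rule 2.* Apply Lemma 1, with $q_{s,i}=\Gamma a_s$ if arm $i$ is live when rule 2 is reached, and $q_{s,i}=0$ otherwise. Periods $s\le L$ contribute at most $\Gamma c$ to $\sum_i\max_sq_{s,i}$. While $s-L$ lies in the stage beginning at $m$, only the at most $K_m$ survivors of that cut can be live, and $a_s\le e\,c\,k^{-v_m}$. By (9), the total is at most
$$
(N+2)\,\Gamma c\,e^{1+\kappa(D+1)}/\eta\le(N+2)\eta .
$$

(vi) *The two largest $S_{n,i}$ differ by less than $3\eta\sqrt{1-v_n}$, or $\max_i|S_{n,i}-V_i|>\sqrt{2v_n\log(2k/\eta)}$.* By Lemma 2(b) and a union bound, this has probability at most $C\kappa\eta+\eta$.

By the choice of $\eta$, the event $\mathcal G$ that none of these occurs has probability at least $1-\delta$.

On $\mathcal G$, the best arm survives. To see this, consider a balanced arm whose score at checkpoint $m$ is at least that of $I^*$. By (i)–(iii) and (10), it has
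$$
S_{m,i}\ge S_{m,I^*}-2\eta\ge\kappa(1-v_m)-D-1 .
$$
By (iv), there are at most $K_m$ such arms, counting $I^*$ itself. So $I^*$ passes every cut, and by (v) it is not removed by rule 2.

**Step 4: the error probability.** The first claim is trivial if $v_n=1$. Otherwise, select the surviving arm with the highest $\hat S_{n,i}$, or any arm if none survives. Suppose $\mathcal G$ holds and $I^*=\arg\max_iS_{n,i}$. By (iii), (vi) and (10), the selected arm is $I^*$. This rule thus errs with probability at most $e_k(v_n)+\delta$. The posterior mode does at least as well as any randomized rule based on $\mathcal D_n$.

**Step 5: the size of an error.** Let $r=2\sqrt{2v_n\log(2k/\eta)}$. On $\mathcal G$, every survivor satisfies $|\hat S_{n,i}-G_n-V_i|\le r$.

Let $U$ be the set of survivors whose score is within $2r$ of the highest surviving score. On $\mathcal G$, the set $U$ contains $I^*$, and all its members have value at least $V_{I^*}-4r$. Since $U$ is a function of $\mathcal D_n$ and auxiliary randomness,
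$$
\mathbb P(\tilde I_n\notin U)=\mathbb P(I^*\notin U)\le\delta .
$$
Hence $\mathbb P(V_{I^*}-V_{\tilde I_n}>4r)\le2\delta$. Finally, $\log(2k/\eta)\le C\log(k/\delta)$. ∎

### A.4 Completing the proof of Theorem 1

Apply both propositions with $\delta_0=(\delta/(C_1\kappa))^2$ in place of $\delta$, where $C_1$ is a large constant. Take $c=1/((1+\rho)\Lambda_0)$. For a large enough constant in (2), we have $\Lambda\ge\Lambda_0^2$, and so $c\ge\Lambda_0u$. With $v=v_n(c)$,
$$
\mathbb P(\hat I_n\ne I^*)\le e_k(v)+\delta_0\le\mathrm{Err}_n^*(u)+2\delta_0 .
$$
Together with (1), this proves (3).

For (4), write $R^*=\mathrm{Reg}^*_n(u)$ in normalized units. For any design and any $x>0$,
$$
\mathbb P(J\ne I^*)\le\mathbb P(\mathrm{Gap}\le x)+\mathbb E[V_{I^*}-V_J]/x .
$$
Using Lemma 2(b) and optimizing over $x$ gives $\mathrm{Err}^*_n(u)\le C\sqrt{\kappa R^*}$. Proposition 1 and Lemma 2(c) then imply
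$$
\min(\kappa^2v,1)\le C(\kappa R^*+\delta_0^2).\tag{11}
$$

Let $\Delta=V_{I^*}-V_{\tilde I_n}$, and let $r=C\sqrt{v\log(k/\delta_0)}$ be the threshold in Proposition 2. If $0<\Delta\le r$, then $\mathrm{Gap}\le r$. Also $\mathbb E[\Delta^2]\le4\,\mathbb E[\max_iV_i^2]\le C\kappa^2$. By Lemma 2(b) and Cauchy–Schwarz,
$$
\mathbb E[\Delta]\le C\kappa r^2+C\kappa\sqrt{\delta_0}.
$$
When $\kappa^2v>1$, use instead $\mathbb E[\Delta]\le C\kappa\le C\log(k)/\kappa$. In both cases,
$$
\mathbb E[\Delta]\le C\log(k/\delta_0)\,\frac{\min(\kappa^2v,1)}{\kappa}+C\kappa\sqrt{\delta_0}.
$$
Substituting (11) and taking $C_1$ large proves (4), since $\log(k/\delta_0)\le C\log(k/\delta)$. ∎

### A.5 Verification of Example 1

If $A_1$ and $A_2$ are the total intensities on the two days, then
$$
F=\frac{1-\gamma}{1+(1-\gamma)A_1}+\frac{\gamma}{1+\gamma A_2}.
$$
Fix $\delta$ and take $c=k^{-o(1)}$ as allowed by Proposition 2. In (5) we have $A_1\ge ck$, so $v_s\le\gamma+o(1)$ once Monday ends. With $m=\lceil k^{2\gamma}\rceil$, this gives $A_2\ge k^{\gamma-o(1)}$ and $v_T\le k^{-\gamma+o(1)}$. Proposition 2 and Lemma 2(b) bound the error probability by $2\delta+o(1)$, and $\delta$ is arbitrary.

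Now let $m=o(k)$, and reveal all Monday effects to a nonadaptive design. The arms it measures on Tuesday are chosen independently of the values, so they include $I^*$ with probability $o(1)$. Among the other $k'=k-o(k)$ arms, it selects the best with probability at most $1-e_{k'}(\gamma)$.

This probability tends to zero. By Lemma 2(a), at time $1-\gamma$ the eventual winner is at $(1-\gamma)\kappa+O_{\mathbb P}(1)$, whereas the leader is at $\sqrt{1-\gamma}\,\kappa+O_{\mathbb P}(1)$. ∎

## B Proof of Theorem 2

Write $Y_i=(V_i,R_{1,i},\dots,R_{T,i})$. Assignment probabilities depend only on the observed history. The posterior given $H_s$ is therefore the prior conditioned on the observed rewards, and the $Y_i$ remain independent under it.

**The simulation.** We run $\mathcal A$ using $\mathcal D_n$ and auxiliary randomness. Each arm has a *current version*, initially the real $Y_i$. In period $s$ we do the following.

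1. If user $s-L$ was enrolled by $\mathcal A$, report that user's outcome from the current version of the assigned arm.
2. Compute $q_s$ from the simulated history.
3. For each arm that is still real and has $p_{s,i}<q_{s,i}$, replace it permanently by a fresh draw from the law of $Y_i$ given $H_s$.
4. If arm $I_s$ is real, set $J_s=I_s$ with probability $q_{s,I_s}/p_{s,I_s}$. If no assignment has been made, choose each replaced arm $j$ with probability $q_{s,j}/(1-\sum_{i\text{ real}}q_{s,i})$, and choose $J_s=0$ with the remaining probability.

After period $n$, report the outstanding outcomes as in rule 1. A real arm is assigned only when DTS played it, so all required outcomes are available.

**The simulation has the correct law.** We claim that the simulated history and the current environment always have the same joint law as in a true run of $\mathcal A$.

Rules 1 and 2 are those of a true run. In rule 4, the probability that $J_s=i$, given the environment, the replacements and the past, is $q_{s,i}$.

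For rule 3, condition on $H_s$ and the auxiliary randomness used so far. This fixes the simulated history, the earlier replacements and the set of arms about to be replaced. The real arms are independent with their posterior laws. Replacing some of them by independent draws from the same laws leaves the conditional law of the current environment unchanged. The claim follows by induction.

**The best arm rarely changes.** Let $\tau_i$ be the period in which arm $i$ is replaced. Define $\mathcal B_1$ as the event that $I^*$ is replaced. Define $\mathcal B_2$ as the event that the replacement of some arm $i$ beats the real values of all arms $j\ne i$, with ties broken by index.

Given the information used in rule 3, the replacement of arm $i$ and the other real arms jointly have the posterior law. The replacement therefore beats them with probability $p_{s,i}$. By Lemma 1 and the claim,
$$
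\max\{\mathbb P(\mathcal B_1),\mathbb P(\mathcal B_2)\}\le\sum_{i,s}\mathbb E[p_{s,i}\mathbf 1\{\tau_i=s\}]\le\mathrm{Load}(\mathcal A).
$$
Outside $\mathcal B_1\cup\mathcal B_2$, the real and simulated environments have the same best arm. The simulated selection is a randomized function of $\mathcal D_n$ with error at most $\mathbb P_{\mathcal A}(J\ne I^*)+2\,\mathrm{Load}(\mathcal A)$. The posterior mode does at least as well.

**Shortlists.** Let $U'$ be the simulated shortlist with the replaced arms deleted. Then
$$
\mathbb P(\tilde I_n\notin U')=\mathbb P(I^*\notin U')\le\mathbb P_{\mathcal A}(I^*\notin U)+2\,\mathrm{Load}(\mathcal A).
$$
Outside $\mathcal B_1$, the simulated maximum value is at least the real one, and members of $U'$ have their real values. So $U'$ contains an arm with real gap above $\varepsilon$ with probability at most
$$
\mathbb P_{\mathcal A}(\exists j\in U:V_{I^*}-V_j>\varepsilon)+\mathrm{Load}(\mathcal A).
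$$
Adding the two bounds completes the proof. ∎

## C Proof of Theorem 3 and its corollaries

Write $w_s(\pi)=w_{s,\pi(x_s)}$, $p_s(\pi)=\mathbb P(I_s=\pi(x_s)\mid H_s)$ and $m^2=M^2+\sigma^2$. Catoni's function $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ satisfies
$$
|\psi(x)|\le|x|,\qquad e^{\pm\psi(x)}\le1\pm x+x^2/2 .
$$
For $\lambda>0$, define
$$
A(\pi)=\sum_{s\le n}\psi\Big(\frac{\lambda w_s(\pi)\mathbf 1\{I_s=\pi(x_s)\}R_s}{p_s(\pi)}\Big),
$$
$$
Q(\pi)=\sum_{s\le n}\frac{w_s(\pi)^2}{p_s(\pi)},\qquad
\ell(\pi)=\sum_{s\le n}w_s(\pi)\,r_\theta(\pi(x_s),x_s).
$$
Terms with $p_s(\pi)=0$ are omitted from all three sums. By probability matching, almost surely no term is omitted at $\pi^*$. The same holds at $\tilde\pi_n$, because $(\mathcal D_n,\pi^*)$ and $(\mathcal D_n,\tilde\pi_n)$ have the same law.

**Probability matching.** Since $\mathbb P(\pi^*(x_s)=i\mid H_s)=\mathbb P(I_s=i\mid H_s)$, we have $\mathbb E[Q(\pi^*)]\le\sum_{s,i}w_{s,i}^2$. The variable $A(\pi^*)$ is integrable because $|\psi(x)|\le|x|$. Both $A$ and $Q$ are functions of the data and the policy, so
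$$
\mathbb E[A(\tilde\pi_n)]=\mathbb E[A(\pi^*)],\qquad
\mathbb E[Q(\tilde\pi_n)]=\mathbb E[Q(\pi^*)]\le\sum_{s,i}w_{s,i}^2.\tag{12}
$$

**An exponential inequality.** Fix $\pi$. Given $\theta$ and $\mathcal D_{s-1}$, the argument of $\psi$ in period $s$ has mean $\lambda w_s(\pi)r_\theta(\pi(x_s),x_s)$ and second moment at most $\lambda^2m^2w_s(\pi)^2/p_s(\pi)$. Iterated conditioning and $1+x\le e^x$ give $\mathbb E[e^{G_\pm(\pi)}]\le1$, where
$$
G_\pm(\pi)=\pm\big(A(\pi)-\lambda\ell(\pi)\big)-\lambda^2m^2Q(\pi)/2 .
$$
Let $\nu$ be the law of $\pi^*$, and let $\pi'$ be either $\pi^*$ or $\tilde\pi_n$. Then
$$
\mathbb E\big[\nu(\pi')e^{G_\pm(\pi')}\big]\le\sum_\pi\nu(\pi)\,\mathbb E\big[e^{G_\pm(\pi)}\big]\le1 .
$$
As $\pi'$ has law $\nu$, Jensen's inequality yields $\mathbb E[G_\pm(\pi')]\le\mathbb H(\pi^*)$.

**Completing the proof.** Add the bounds for $G_-(\pi^*)$ and $G_+(\tilde\pi_n)$. By (12) the terms in $A$ cancel, leaving
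$$
\mathbb E[\ell(\pi^*)-\ell(\tilde\pi_n)]\le\frac{2\,\mathbb H(\pi^*)}\lambda+\lambda m^2\sum_{s,i}w_{s,i}^2 .
$$
The infimum over $\lambda$ is the second term in the theorem. At both policies, $r_\theta$ equals $\ell+b$ plus a deterministic function of the policy. That function has the same expectation at $\pi^*$ and $\tilde\pi_n$, and $b(\pi^*)-b(\tilde\pi_n)\le\max_\pi b(\pi)-\min_\pi b(\pi)$. ∎

**Proof of Corollary 1.** Let $\Pi$ consist of the $k$ constant policies. Put
$$
y_i=\Big(\Sigma_i^{-1}+\sigma^{-2}\sum_{s\le n}x_sx_s^\top\Big)^{-1}x_{\rm pop},\qquad w_{s,i}=\sigma^{-2}\langle x_s,y_i\rangle .
$$
Then $x_{\rm pop}-\sum_sw_{s,i}x_s=\Sigma_i^{-1}y_i$, and hence
$$
\mathbb E[b(i)^2]+\sigma^2\sum_sw_{s,i}^2=y_i^\top\Sigma_i^{-1}y_i+\sigma^{-2}\sum_s\langle x_s,y_i\rangle^2=\langle x_{\rm pop},y_i\rangle\le\frac1{\mathrm{Precision}(x_{1:n})}.
$$
Since $\max_ib(i)-\min_ib(i)\le\big(2\sum_ib(i)^2\big)^{1/2}$, Theorem 3 bounds regret by
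$$
\Big(2\sum_i\mathbb E[b(i)^2]\Big)^{1/2}+\Big(8(1+M^2/\sigma^2)\log k\cdot\sigma^2\sum_{s,i}w_{s,i}^2\Big)^{1/2}.
$$
Cauchy–Schwarz gives the claim. ∎

**Proof of Corollary 2.** Take $w_{s,i}=w_s$. Then $b=0$ and $\sum_{s,i}w_{s,i}^2=k/n_{\rm eff}$. ∎
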